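# Minimax rates for the volatility and kurtosis of a subordinated Brownian motion under stationary noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax rates are obtained for the even cumulants of a symmetric pure-jump subordinated Brownian motion observed with additive noise on $[0,T]$. The noise is stationary and independent of the process, and its serial dependence is unrestricted. Under fixed moment bounds of order at least $2k$ on the process and the noise, the minimax mean-squared error for the $k$-th cumulant has exact order $T^{-2/(k+1)}$, for every sampling step not exceeding one. The dependence on the noise level is also determined. In particular, the orders $T^{-2/3}$ for the volatility and $T^{-2/5}$ for the kurtosis, derived under white noise by Figueroa-López and Lee (2017) for estimators without bias correction, are the best possible uniformly over the stationary noises that they allow. The lower bound uses a multiscale noise whose jump intensities are correlated with its own slow trends.

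## 1 Introduction

This paper determines how well the volatility $\sigma^2$ and the kurtosis parameter $\kappa$ of a subordinated Brownian motion (SBM) can be estimated when the microstructure noise is known only to be stationary, independent of the process, and of bounded size.

Figueroa-López and Lee (2017), hereafter [FL], estimate these parameters by the two-scales method of Zhang, Mykland and Aït-Sahalia (2005). They first average power variations over $K$ sparse subgrids. Under white noise, optimizing $K$ leads them to mean-squared errors (MSE) of orders $T^{-2/3}$ for $\sigma^2$ and $T^{-2/5}$ for $\kappa$. They then correct the bias and report the order $o(T^{-1})$. Their standing assumption is much weaker than white noise: it allows any stationary noise whose increment moments are flat at lag zero. Under this assumption they show that the corrected estimators are asymptotically unbiased. We ask what any estimator can achieve over this larger class.

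Efficiency bounds for volatility under Gaussian white noise are well understood; see Gloter and Jacod (2001), Cai, Munk and Schmidt-Hieber (2010), and Reiß (2011). Aït-Sahalia, Mykland and Zhang (2011) and Da and Xiu (2021) allow dependence that decays in tick time, while Hansen and Lunde (2006) consider dependence in calendar time. With unrestricted dependence, estimating $\sigma^2$ amounts to measuring the random-walk component of a series (Cochrane, 1988), that is, a spectral density at frequency zero. The closest lower bounds we know concern such second-order quantities: Samarov (1977), Pötscher (2002), and, for branching ratios, Herrera-Marín (2026). The exponent $2/3$ is familiar from spectral estimation, and we do not claim it as new. Gaussian spectral arguments say nothing about a fourth cumulant, however, and we know of no matching lower bound for the kurtosis or for higher cumulants.

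Our main result, Theorem 4.2, concerns the cumulant of any even order $k$ of a symmetric SBM. Suppose that the $L^p$ norm of the noise is at most $\varrho\le1$, for a fixed even $p\ge2k$, and that the process obeys a moment bound of the same order. For large $T$ and any sampling step $\delta\le1$, the minimax MSE has exact order
$$
\psi_k:=T^{-1}+\varrho^{\frac{2k(k-1)}{k+1}}\,T^{-\frac{2}{k+1}}. \tag{1.1}
$$
For $p\ge8$, Theorem 4.3 gives the order for $\kappa$ when $\sigma$ is unknown:
$$
T^{-1}+\varrho^{4/3}T^{-2/3}+\varrho^{24/5}T^{-2/5}. \tag{1.2}
$$
The middle term disappears when $\sigma$ is known. Thus the rates that [FL] derive for their uncorrected estimators, including the powers of the noise level, are minimax over their stationary class. Neither bias correction nor faster sampling improves the worst-case order.

The difficulty lies in the lower bound. Two SBMs with different kurtosis differ in how often jumps of each size occur. A noise can supply the missing jumps, but its jumps must revert. An observer can then try to detect the reversal by correlating jumps with returns at every time scale up to $T$. We cancel these correlations, scale by scale, by making the jump intensities of the noise fluctuate together with its slow trends.

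Several ingredients are standard. Moment matching is used for nuisance means by Wang, Brown, Cai and Levine (2008). The Gaussian interpolation identity is due to Price (1958). The dyadic splitting of step functions resembles the binary mechanism of Dwork, Naor, Pitassi and Rothblum (2010). The upper bound relies on the additivity of cumulants, which serves a similar purpose in Jin, Mackey and Syrgkanis (2025).

Section 2 specifies the model. Section 3 introduces the estimators and selects $K$. Section 4 states the lower bounds and the minimax rates. The Appendix contains all the proofs.

## 2 The model and the noise class

As in Section 4 of [FL], we take a symmetric SBM
$$
X_t=\sigma W(\tau_t),\qquad \mathbb E\tau_t=t,\qquad \operatorname{Var}\tau_t=\kappa t, \tag{2.1}
$$
where $W$ is a standard Brownian motion and $\tau$ is an independent subordinator. Write $c_j$ for the $j$-th cumulant of $X_1$. Then $c_2=\sigma^2$ and $c_4=3\sigma^4\kappa$. The data are the returns
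$$
\widetilde X_{i\delta}-\widetilde X_{(i-1)\delta},\quad i=1,\dots,n,\qquad\text{where } \widetilde X_t=X_t+\varepsilon_t,\quad \delta=T/n .
$$

Fix even integers $k\ge2$ and $p\ge2k$, and a number $M>1$. Let $\mathcal X$ be the class of processes (2.1) such that $\tau$ has no drift, so that $X$ is pure-jump, and
$$
1/2\le\sigma^2\le2,\qquad \mathbb E\tau_1^{p/2}\le M. \tag{2.2}
$$
The moment assumption of [FL] corresponds to $p=16$.

Let $\mathcal E(\varrho)$ be the class of centered, strictly stationary processes $\varepsilon$ that are independent of $X$, have moments of all orders, and satisfy $\|\varepsilon_0\|_p\le\varrho$ and
$$
\lim_{\delta_1,\delta_2\to0}\frac{\mathbb E(\varepsilon_{\delta_2}-\varepsilon_0)^j-\mathbb E(\varepsilon_{\delta_1}-\varepsilon_0)^j}{\delta_2-\delta_1}=0,\qquad j\ge1. \tag{2.3}
$$
Condition (2.3) is [FL, Eq. (4.2)]. Our only addition to their noise assumption is the bound $\varrho$.

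The minimax risk for a parameter $\phi$ is
$$
\mathcal R(\phi):=\inf_{\hat\phi}\ \sup_{X\in\mathcal X,\ \varepsilon\in\mathcal E(\varrho)}\mathbb E(\hat\phi-\phi)^2,
$$
where the infimum is over all measurable functions of the data. Unless stated otherwise, the positive constants $c$, $C$, $T_0$, and those implicit in $\asymp$, depend only on $k$, $p$ and $M$.

## 3 Subsampled cumulant estimators

Let $h=K\delta$. For $i=1,\dots,K$, the $i$-th sparse subgrid yields $n_i=\lfloor(n-i+1)/K\rfloor$ returns
$$
Y_{ij}=\widetilde X_{(i-1)\delta+jh}-\widetilde X_{(i-1)\delta+(j-1)h},\qquad j=1,\dots,n_i .
$$
Put $\hat m_r=0$ for odd $r$, and
$$
\hat m_r=\frac1K\sum_{i=1}^K\frac1{n_i}\sum_{j=1}^{n_i}Y_{ij}^{\,r}\qquad\text{for even } r .
$$
Let $\Phi_k$ be the polynomial that expresses the $k$-th cumulant in terms of the first $k$ moments. Define
$$
\hat c_k:=h^{-1}\Phi_k(\hat m_1,\dots,\hat m_k).
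$$

**Proposition 3.1.** *If $0\le\varrho\le1$ and $1\le h\le T/4$, then, for all $X\in\mathcal X$ and $\varepsilon\in\mathcal E(\varrho)$,*
$$
\mathbb E(\hat c_k-c_k)^2\le C\left(\frac{\varrho^{2k}}{h^2}+\frac{h^{k-1}}{T}\right).
$$

Balancing the two terms suggests
$$
K=\lceil h_k/\delta\rceil,\qquad h_k:=\max\{1,(\varrho^{2k}T)^{1/(k+1)}\}. \tag{3.1}
$$
For $\delta\le1$ and $T\ge T_0$, this choice gives $h_k\le h\le2h_k\le T/4$, and hence an MSE of at most $C\psi_k$.

**Remark 3.2.** The estimator $\hat c_2$ is exactly [FL, Eq. (4.1)]. Their uncorrected estimator of $\kappa$ is $\{\hat m_4-3(\sigma^2h)^2\}/(3\sigma^4h)$. Its bias contains the constant $2\mathbb E(\varepsilon_h-\varepsilon_0)^2/\sigma^2$, which appears in [FL, Eq. (4.24)] but is omitted from the subsequent MSE. Our estimator $\hat c_4=(\hat m_4-3\hat m_2^2)/h$ removes this term. When $h_k>1$, the choices (3.1) for $k=2,4$ have the same orders as their $K_1^*$ and $K_3^*$.

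## 4 Lower bounds and minimax rates

### 4.1 Two indistinguishable models

Consider the measures
$$
\mu=\sum_{j=0}^{k/2}(-1)^{k/2-j}\binom{k/2}{j}\mathcal N(0,j),\qquad \bar\mu=\sum_{j=0}^{k/2}\binom{k/2}{j}\mathcal N(0,j).
$$
The Fourier transform of $\mu$ is $(e^{-u^2/2}-1)^{k/2}$. Therefore,
$$
\int x^j\mu(dx)=0\quad(0\le j<k),\qquad \int x^k\mu(dx)=k!\,2^{-k/2}. \tag{4.1}
$$

For $\eta>0$ and $|s|\le1$, let $X^{\eta,s}$ be the sum of a standard Brownian motion $B$ and an independent compound Poisson process with jump intensity $\eta(\bar\mu+s\mu)$. This intensity is a nonnegative combination of centered Gaussian laws, so $X^{\eta,s}$ is an SBM. Its cumulants of order below $k$ do not depend on $s$, and its $k$-th cumulant is affine in $s$ with slope $\eta\,k!\,2^{-k/2}$.

**Theorem 4.1.** *Let $\alpha\in(0,1)$. There are $c>0$ and $T_1$, depending only on $k$, $p$ and $\alpha$, with the following property. For each $T\ge T_1$, there exist*
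$$
\eta\in\big[cT^{-1/(k+1)},\ T^{-1/(k+1)}\big]
$$
*and centered, strictly stationary, càdlàg processes $\varepsilon^+$ and $\varepsilon^-$, independent of the SBM, with moments of all orders and $\|\varepsilon_0^\pm\|_p\le1$, such that the increments of*
$$
X^{\eta,1}+\varepsilon^+\qquad\text{and}\qquad X^{\eta,-1}+\varepsilon^-
$$
*along any finite subset of $[0,T]$ have laws at total variation distance at most $\alpha$.*

These models have a Brownian component, and the noises need not satisfy (2.3). Lemma A.4 removes both features by approximation.

### 4.2 The optimal rates

**Theorem 4.2.** *For all $T\ge T_0$, $\delta\le1$ and $0\le\varrho\le1$,*
$$
\mathcal R(c_k)\asymp\psi_k .
$$
*The estimator $\hat c_k$, with $K$ given by (3.1), attains this order. The lower bound $c/T$ holds even if the noise has a fixed, known law.*

**Theorem 4.3.** *Let $p\ge8$. For all $T\ge T_0$, $\delta\le1$ and $0\le\varrho\le1$,*
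$$
\mathcal R(\kappa)\asymp T^{-1}+\varrho^{4/3}T^{-2/3}+\varrho^{24/5}T^{-2/5}.
$$
*If $\mathcal X$ is restricted to $\sigma=1$, the order is $T^{-1}+\varrho^{24/5}T^{-2/5}$. In both cases, the lower bound $c/T$ holds even if the noise has a fixed, known law.*

**Remark 4.4.** The bound $c/T$ is the usual parametric one. It shows that the $o(T^{-1})$ rates reported in [FL] cannot hold uniformly over $\mathcal X$, even under white noise. For $\sigma^2$, the term $3\sigma^4\kappa/T$ of [FL, Eq. (4.14)] is missing from [FL, Eq. (4.20)].

**Remark 4.5.** The remaining terms are worst-case bounds. The noises that produce them depend on $T$ and have long-range dependence. There is thus no conflict with asymptotic unbiasedness for each fixed noise, and we do not claim these terms for noises with a prescribed mixing rate.

The processes in Theorem 4.1 are close to a Brownian motion. However, one can add the same independent SBM, such as a variance gamma process, to both. This preserves the gap in $c_k$ and does not increase the distance.

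## A Proofs

### A.1 Proof of Proposition 3.1

Write $Y_{ij}=U_{ij}+e_{ij}$, separating the increments of $X$ from those of $\varepsilon$. Let $\pi$ be the random probability measure that puts mass $1/(2Kn_i)$ at each of $\pm e_{ij}$. Since $X_h$ is symmetric and independent of $\varepsilon$, the variable $\bar m_r:=\mathbb E(\hat m_r\mid\varepsilon)$ is the $r$-th moment of $\mathcal L(X_h)*\pi$. Cumulants add under convolution, so
$$
|\Phi_k(\bar m)-hc_k|=|\text{$k$-th cumulant of }\pi|\le C\int|x|^k\pi(dx).
$$
By Minkowski's inequality, the right-hand side has $L^2$ norm at most $C\varrho^k$.

For $h\ge1$, condition (2.2) gives $\|Y_{ij}\|_{2k}\le C\sqrt h$. Hence $\hat m_r$ and $\bar m_r$ have $L^{2k/r}$ norms at most $Ch^{r/2}$, for $r\le k$. Given $\varepsilon$, the returns in one subgrid are independent, and $n_i\ge T/(2h)$. Applying the Marcinkiewicz–Zygmund inequality conditionally in each subgrid, and then Minkowski's inequality, we get
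$$
\|\hat m_r-\bar m_r\|_{2k/r}\le Ch^{r/2}(h/T)^{1/2}.
$$
Every monomial of $\Phi_k$ has the form $m_{r_1}\cdots m_{r_j}$ with $r_1+\dots+r_j=k$. Replacing one factor at a time and using Hölder's inequality yields
$$
\|\Phi_k(\hat m)-\Phi_k(\bar m)\|_2\le Ch^{k/2}(h/T)^{1/2}.
$$
Adding the two bounds and dividing by $h$ proves the result. $\Box$

### A.2 Proof of Theorem 4.1

Let $h$ be a large power of $2$, let $b\in(0,1]$, and set
$$
L=h^{k+1},\qquad \eta=b/h .
$$
We first construct nonstationary noises on $[0,L)$. In this subsection, $C$ depends only on $k$ and $p$, and $o(1)$ refers to $h\to\infty$.

**Notation.** A *path* is a bounded càdlàg function on $[0,L)$. Fix a finite set $\Pi\subset[0,L)$, and let paths act on $\mathbb R^\Pi$ through their values on $\Pi$. None of the constructions or bounds below depends on $\Pi$.

For smooth $F$ on $\mathbb R^\Pi$, bounded together with all its derivatives, put
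$$
S_gF(y)=F(y+g),\qquad D_gF(y)=\frac{d}{dz}F(y+zg)\Big|_{z=0}.
$$
All our operators are built from these by sums, products and integrals, so they commute. Set
$$
\|R\|=\sup\{\|RF\|_\infty:\|F\|_\infty\le1\}\in[0,\infty].
$$
The *operator of a random path* $\varepsilon$ is $\mathbb ES_\varepsilon$. It has norm one, and adding independent paths multiplies their operators. The norm of the difference of two such operators is twice the total variation distance between the laws on $\mathbb R^\Pi$.

Let $\mathsf B=\mathbb ES_B$. For absolutely continuous $g$ with $g(0)=0$, write $|g|_*^2=\int_0^L(g')^2$. If $R$ is built from such paths, the Cameron–Martin formula gives
$$
R\,\mathsf BF(y)=\mathbb E[Z(R)F(y+B)],\qquad\text{so that}\qquad \|R\,\mathsf B\|\le\|Z(R)\|_2 .
$$
Here $Z$ is linear, $Z(S_g)=\exp(\int g'dB-|g|_*^2/2)$, and $Z(D_{g_1}\cdots D_{g_j}S_g)$ is the mixed derivative of $Z(S_{g+\sum z_ig_i})$ at $z=0$. We use three standard facts.

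1. Differentiating the identity $\mathbb E\,Z(S_f)Z(S_g)=\exp\int f'g'$ gives
$$
\|Z(D_{g_1}\cdots D_{g_j}S_g)\|_2\le C_j\exp(|g|_*^2)\prod_i|g_i|_* . \tag{A.1}
$$
2. Suppose that the operators $R_J$ annihilate constants and are built from paths whose derivatives are supported in disjoint intervals $J$. Then the $Z(R_J)$ are independent and centered, hence orthogonal.
3. If the $g_i$ are taken from an orthogonal system, the variables $Z(D_{g_1}\cdots D_{g_k})$ are orthogonal for distinct multisets $\{g_1,\dots,g_k\}$. Indeed, they are multiples of distinct products of Hermite polynomials in independent Gaussian variables.

**Absorption.** We say that an operator $A$ is *absorbed on an interval $I$, with cost $a$, speed $v$ and error $\omega$*, if there are random paths $(\varepsilon^s)_{|s|\le1}$ with the following properties:

- They vanish outside $I$, and $\sup_{s,t}\|\varepsilon^s_t\|_p\le a$. The same supremum is finite for every other moment.
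- Their operators $Q_s$ are continuously differentiable in $s$ for the norm $\|\cdot\|$, and
$$
\|\dot Q_s\|\le v,\qquad \|\dot Q_s-AQ_s\|\le\omega .
$$

Thus a change in the law of the noise imitates the action of $A$.

**Lemma A.1.** *Let $\Lambda$ be a signed measure on paths vanishing outside $I$. Suppose that $\int\|f\|_\infty^j|\Lambda|(df)<\infty$ for all $j$, and that*
$$
\int(1+\|f\|_\infty^p)\,|\Lambda|(df)\le\lambda\le1 .
$$
*Then $A=\int(S_f-1)\Lambda(df)$ is absorbed on $I$ with cost $C\lambda^{1/p}$, speed $2$ and error $0$.*

**Proof.** Let $\varepsilon^s$ be the sum of the points $f_1,\dots,f_N$ of a Poisson process with intensity $|\Lambda|+s\Lambda$. Then
$$
Q_s=\exp\int(S_f-1)(|\Lambda|+s\Lambda)(df),
$$
so $\dot Q_s=AQ_s$, and $\|A\|\le2$. Moreover,
$$
\mathbb E|\varepsilon^s_t|^p\le\mathbb E\Big[N^{p-1}\sum_i\|f_i\|_\infty^p\Big]\le2\lambda\,\mathbb E(N+1)^{p-1}\le C\lambda .
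$$
The other moments are bounded in the same way. $\Box$

**Lemma A.2.** *A finite sum of absorbed operators is absorbed on any interval containing their intervals. Costs, speeds and errors add. If their intervals are disjoint, the cost is the largest individual cost.*

**Proof.** Add independent copies of the paths, and apply the product rule to $\prod_iQ_{i,s}$. If the intervals are disjoint, at most one path is nonzero at each time. $\Box$

The next lemma is the main device.

**Lemma A.3.** *Let $A$ be absorbed on $I$ with cost $a$, speed $v$ and error $\omega$. Let $g$ vanish outside $I$, with $\|g\|_\infty\le1$, and let $0<\vartheta\le1$. Then $\tfrac12\vartheta^2D_gA$ is absorbed on $I$ with cost $a+C\vartheta$, speed $C$ and error*
$$
\omega+2(v+\omega)\exp\{-1/(2\vartheta^2)\}.
$$

**Proof.** Let $(\xi,\zeta)$ be centered Gaussian, with both variances equal to $\vartheta^2$ and covariance $s\vartheta^2/2$. Denote its density by $\varphi_s$, and let $\chi(\xi)$ be the projection of $\xi$ onto $[-1,1]$. Given $(\xi,\zeta)$, draw the path $\varepsilon^{\chi(\xi)}+\zeta g$. The cost bound follows from Minkowski's inequality.

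The operator of this path is
$$
Q'_s=\iint Q_{\chi(\xi)}S_{\zeta g}\,\varphi_s(\xi,\zeta)\,d\xi\,d\zeta .
$$
It is continuously differentiable in $s$. Its speed is at most $\iint|\partial_s\varphi_s|$, which is bounded independently of $\vartheta$ by scaling.

Price's identity states that $\partial_s\varphi_s=\tfrac12\vartheta^2\partial_\xi\partial_\zeta\varphi_s$. Integrating by parts in both variables, we obtain
$$
\dot Q'_s-\tfrac12\vartheta^2D_gAQ'_s=\tfrac12\vartheta^2\,\mathbb E\Big[\big(\mathbf 1_{\{|\xi|<1\}}\dot Q_{\chi(\xi)}-AQ_{\chi(\xi)}\big)\,\mathbb E(D_gS_{\zeta g}\mid\xi)\Big].
$$
Given $\xi$, the variable $\zeta$ is Gaussian with variance at least $3\vartheta^2/4$. Moving the derivative onto its density gives $\|\mathbb E(D_gS_{\zeta g}\mid\xi)\|\le1/\vartheta$. The other factor has norm at most $\omega$ if $|\xi|<1$, and at most $v+\omega$ otherwise. Finally, $\mathbb P(|\xi|\ge1)\le2\exp\{-1/(2\vartheta^2)\}$. $\Box$

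**Step 1: a dyadic decomposition.** Let $P_s$ be the operator of $X^{\eta,s}$, and write $\mathbf 1_t=\mathbf 1_{[t,L)}$. Then
$$
P_s=\mathsf B\exp\Big\{\eta\int_0^L\!\!\int(S_{x\mathbf 1_t}-1)(\bar\mu+s\mu)(dx)\,dt\Big\}.
$$
Since $\mu(\mathbb R)=0$, it follows that
$$
\dot P_s=\mathcal AP_s,\qquad \mathcal A:=\eta\int_0^L\!\!\int S_{x\mathbf 1_t}\,\mu(dx)\,dt .
$$
We shall write $\mathcal A$ as an absorbed operator plus a remainder $R$ for which $\|R\,\mathsf B\|$ is small.

Set
$$
\gamma=\frac1{2(k+1)(k+2)},\qquad q=4(k+1),
$$
and let $\ell_0$ be the power of $2$ in $[h^{1-\gamma},2h^{1-\gamma})$. The half-open dyadic subintervals $J$ of $[0,L)$ of length $\ell_0$ are called *cells*.

For a dyadic interval $I\subset[0,L)$, define the ramp $r_I(t)=|I\cap[0,t]|/|I|$, so that $|r_I|_*^2=1/|I|$. If $I'$ and $I''$ are the left and right halves of $I$, define the tent $g_I=(r_{I'}-r_{I''})/2$. We also include the interval $[0,2L)$, with $g_{[0,2L)}:=r_{[0,L)}$.

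The derivatives of the $g_I$ are multiples of the Haar functions, so the $g_I$ are orthogonal for $|\cdot|_*$. Each $g_I$ vanishes outside $I$ and satisfies $\|g_I\|_\infty\le1$ and $|g_I|_*^2\le2/|I|$. Since $r_{I'}=r_I+g_I$ and $r_{I''}=r_I-g_I$, every cell satisfies
$$
D_{r_J}=\sum_{\ell}\pm D_{g_{I_\ell(J)}} . \tag{A.2}
$$
Here $\ell$ runs over the $O(\log h)$ powers of $2$ in $[2\ell_0,2L]$, and $I_\ell(J)$ is the dyadic interval of length $\ell$ containing $J$. The signs depend on $J$ and $\ell$.

For $t\in J$, the path $u_t=\mathbf 1_t-r_J$ vanishes outside $J$ and is bounded by $1$. Moreover,
$$
S_{x\mathbf 1_t}=(S_{xu_t}-1)S_{xr_J}+S_{xr_J}.
$$
Apply Taylor's formula to $S_{xr_J}$, keeping the powers below $q$ in the first term and the powers up to $k$ in the second. By (4.1),
$$
\mathcal A=\mathcal A_1+\mathcal A_2+R_1+R_2,
$$
where $R_1$ and $R_2$ are the respective integral remainders, and
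$$
\mathcal A_1=\sum_{j<q}\sum_JA_{j,J}D_{r_J}^j,\qquad A_{j,J}=\frac\eta{j!}\int_J\int x^j(S_{xu_t}-1)\,\mu(dx)\,dt,
$$
$$
\mathcal A_2=2^{-k/2}\eta\,\ell_0\sum_JD_{r_J}^k .
$$

For large $h$, the integrals $\int|x|^j\exp(x^2/\ell_0)\bar\mu(dx)$, $j\le q$, are bounded. Using (A.1), $\|S_{xu_t}-1\|\le2$ and $\ell_0\ge h^{1/2}$, we get
$$
\|R_1\mathsf B\|\le C\eta L\,\ell_0^{-q/2}\le C\eta=o(1).
$$
Using (A.1) and fact 2, we get
$$
\|R_2\mathsf B\|\le C\eta\,\ell_0\cdot\ell_0^{-(k+1)/2}(L/\ell_0)^{1/2}\le Ch^{(k\gamma-1)/2}=o(1).
$$

**Step 2: $\mathcal A_1$ is absorbed with cost and error $o(1)$.** By (A.2), $\mathcal A_1$ is a sum of $O((\log h)^q)$ operators of the form
$$
\sum_J\pm A_{j,J}\prod_{i=1}^jD_{g_{I_{\ell_i}(J)}},\qquad \ell_0<\ell_1\le\dots\le\ell_j,\quad 0\le j<q. \tag{A.3}
$$
Fix one of them, and put $\vartheta=h^{-\gamma/(4q)}$. For each cell, define $A^{(0)}_J=\pm(2/\vartheta^2)^jA_{j,J}$, with the sign that appears in (A.3). For $i=1,\dots,j$ and $|I|=\ell_i$, define recursively
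$$
A^{(i)}_I=\tfrac12\vartheta^2D_{g_I}\sum_{I'\subset I,\ |I'|=\ell_{i-1}}A^{(i-1)}_{I'},
$$
where only intervals meeting $[0,L)$ are included. Then (A.3) equals $\sum_{|I|=\ell_j}A^{(j)}_I$.

Lemma A.1 applies to $A_J^{(0)}$ on $J$, with
$$
\lambda=C\vartheta^{-2q}\eta\,\ell_0\le Ch^{-\gamma/2}.
$$
Now apply Lemmas A.2 and A.3 alternately. Each sum involves at most $L$ disjoint intervals. It therefore leaves the cost unchanged and multiplies the speed and the error by at most $L$. Consequently, (A.3) is absorbed with
$$
\text{cost}\le C\big(h^{-\gamma/(2p)}+\vartheta\big),\qquad \text{error}\le(CL)^{q+1}\exp\{-1/(2\vartheta^2)\}.
$$
Both bounds remain $o(1)$ after multiplication by $(\log h)^q$. Lemma A.2 completes the step.

**Step 3: the decomposition of $\mathcal A_2$.** Expand $D_{r_J}^k$ by (A.2), order the scales as $\ell_1\le\dots\le\ell_k$, and group the cells that lie in the same interval of length $\ell_1$. This gives $\mathcal A_2=\sum_{\boldsymbol\ell}A_{\boldsymbol\ell}$, with
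$$
A_{\boldsymbol\ell}=\eta\,\ell_1\sum_{|I|=\ell_1}w_I\prod_{i=1}^kD_{g_{I_i}},\qquad |w_I|\le k! .
$$
Here $I_i$ is the dyadic interval of length $\ell_i$ containing $I$, and the coefficients $w_I$ depend on $\boldsymbol\ell$. By fact 3 and (A.1),
$$
\|A_{\boldsymbol\ell}\mathsf B\|\le C\eta\,\ell_1\Big(\frac L{\ell_1}\Big)^{1/2}\prod_{i=1}^k\ell_i^{-1/2}=Cb\prod_{i=2}^k\Big(\frac h{\ell_i}\Big)^{1/2}. \tag{A.4}
$$

Call $\boldsymbol\ell$ *short* if $\ell_1=h2^{-d}$ for some $d\ge0$ and $\ell_k\le h2^{kd}$. Let $R_3$ be the sum of the $A_{\boldsymbol\ell}$ over all other tuples.

The tuples with $\ell_1>h$ contribute at most
$$
Cb\sum_{\ell_1>h}(h/\ell_1)^{(k-1)/2}\le Cb
$$
to the sum of the bounds (A.4). For a fixed $d\ge0$, those with $\ell_1=h2^{-d}$ and $\ell_k>h2^{kd}$ contribute at most
$$
Cb\,2^{d(k-2)/2}\,2^{-kd/2}=Cb\,2^{-d}.
$$
Hence $\|R_3\mathsf B\|\le Cb$. On the other hand, counting the short tuples gives
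$$
\sum_{\boldsymbol\ell\text{ short}}\eta\,\ell_1\le b\sum_{d\ge0}2^{-d}\big((k+1)d+1\big)^{k-1}\le Cb. \tag{A.5}
$$

**Step 4: the short tuples.** Every short tuple satisfies $\ell_k\le H:=h(h/\ell_0)^k$, and $h\le H\le L$ for large $h$. Fix a dyadic interval $G\subset[0,L)$ of length $H$ and a short tuple. Take independent symmetric random signs $\epsilon_{i,I}$, and define
$$
f_i=\sum_{I\subset G,\ |I|=\ell_i}\epsilon_{i,I}\,g_I\quad(2\le i\le k),\qquad f_1=\sum_{I\subset G,\ |I|=\ell_1}w_I\Big(\prod_{i=2}^k\epsilon_{i,I_i}\Big)g_I .
$$
Orthogonality of the signs gives
$$
\mathbb E\prod_{i=1}^kD_{f_i}=\sum_{I\subset G,\ |I|=\ell_1}w_I\prod_{i=1}^kD_{g_{I_i}}. \tag{A.6}
$$
Each $f_i$ vanishes outside $G$ and satisfies
$$
\|f_i\|_\infty\le k!,\qquad |f_i|_*\le C\beta,\qquad\text{where } \beta^2:=H/\ell_0^2\le h^{-1+(k+2)\gamma}.
$$

We replace the derivatives by finite differences, setting
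$$
A_G=\sum_{\boldsymbol\ell\text{ short}}\eta\,\ell_1\,\mathbb E\prod_{i=1}^k(S_{f_i}-1),\qquad \mathcal A_3=\sum_GA_G .
$$
The product equals $\sum_{V\subset\{1,\dots,k\}}(-1)^{k-|V|}(S_{f_V}-1)$, where $f_V=\sum_{i\in V}f_i$. By (A.5), Lemma A.1 applies to $A_G$ on $G$ with $\lambda=Cb$, once $b$ is small enough. The intervals $G$ are disjoint, so $\mathcal A_3$ is absorbed with cost $Cb^{1/p}$ and error $0$.

It remains to bound $R_4:=\sum_{\boldsymbol\ell\text{ short}}A_{\boldsymbol\ell}-\mathcal A_3$. With $z\cdot f=\sum_iz_if_i$, we have
$$
\prod_i(S_{f_i}-1)-\prod_iD_{f_i}=\int_{[0,1]^k}\int_0^1\Big(\prod_iD_{f_i}\Big)D_{z\cdot f}\,S_{y\,z\cdot f}\,dy\,dz .
$$
By (A.1), the variable $Z$ associated with this operator has $L^2$ norm at most $C\beta^{k+1}$. Combining (A.5), (A.6) and fact 2 over the intervals $G$, we obtain
$$
\|R_4\mathsf B\|\le C(L/H)^{1/2}\beta^{k+1}\le Ch^{\{-1+(k+1)(k+2)\gamma\}/2}=Ch^{-1/4}.
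$$

**Step 5: comparison of the two laws.** We have shown that $\mathcal A=A+R$, where $A=\mathcal A_1+\mathcal A_3$ and $R=R_1+\dots+R_4$. The operator $A$ is absorbed with cost $Cb^{1/p}+o(1)$ and error $o(1)$, while $\|R\,\mathsf B\|\le Cb+o(1)$.

Let $(\varepsilon^s)$ be the paths that absorb $A$, and let $Q_s$ be their operators. The operator of $X^{\eta,s}+\varepsilon^{-s}$ is $P_sQ_{-s}$, and
$$
\frac d{ds}\big(P_sQ_{-s}\big)=RP_sQ_{-s}-P_s\big(\dot Q_{-s}-AQ_{-s}\big).
$$
Since $P_s$ is the product of $\mathsf B$ and an operator of norm one, this derivative has norm at most $Cb+o(1)$.

Integrate over $s\in[-1,1]$. Choose $b$ small, depending only on $k$, $p$ and $\alpha$, and then $h$ large. We obtain paths $e^+:=\varepsilon^{-1}$ and $e^-:=\varepsilon^{1}$ with $\sup_t\|e_t^\pm\|_p\le1/2$. For every $\Pi$, the laws of $X^{\eta,1}+e^+$ and $X^{\eta,-1}+e^-$ on $\Pi$ are at distance at most $\alpha/2$.

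**Step 6: stationarity.** Given a large $T$, let $h$ be the smallest power of $2$ with $L\ge2T/\alpha$. Then $\eta=b/h$ lies in the required range.

Extend $e^\pm$ to $\mathbb R$ by placing independent copies on the intervals $[jL,(j+1)L)$. Let $U$ be independent and uniform on $[0,L)$, and set
$$
\varepsilon^\pm_t=e^\pm_{t+U}-\mathbb Ee^\pm_U .
$$
These processes are càdlàg, centered and strictly stationary. They have moments of all orders, and $\|\varepsilon_0^\pm\|_p\le1$.

Given $U=u<L-T$, the increments of $X^{\eta,\pm1}+\varepsilon^\pm$ on $[0,T]$ have the same law as those of $X^{\eta,\pm1}+e^\pm$ on $[u,u+T]$. By Step 5, the total variation distance is at most $\alpha/2+T/L\le\alpha$. $\Box$

### A.3 Proofs of Theorems 4.2 and 4.3

We first pass to the classes of Section 2.

**Lemma A.4.** *Let $X^\pm=B+V^\pm$, where $V^\pm$ are compound Poisson processes, independent of $B$, whose jump laws are finite mixtures of centered Gaussians. Suppose that both processes, written in the form (2.1), satisfy (2.2) with strict inequalities. Let $\varepsilon^\pm$ be centered, strictly stationary, càdlàg noises, independent of $X^\pm$, with moments of all orders and $\|\varepsilon_0^\pm\|_p\le\varrho$. If the two laws of the data are at distance at most $1/2$, then*
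$$
\mathcal R(\phi)\ge(\phi^+-\phi^-)^2/16\qquad\text{for }\phi=c_k\text{ and for }\phi=\kappa .
$$

**Proof.** Keep $n$ and $T$ fixed. First, average the noise over $[t,t+\epsilon]$ against a smooth probability kernel. The result is centered and stationary, and its $L^p$ norm does not increase. It has smooth paths, and its derivative has moments of all orders. Hence $r\mapsto\mathbb E(\varepsilon_r-\varepsilon_0)^j$ is continuously differentiable for the smoothed noise, with derivative zero at $r=0$. The mean value theorem gives (2.3).

As $\epsilon\to0$, the smoothed noise converges to the original one at every sampling time. The returns of $B$ have a density, so continuity of translations in $L^1$ shows that the law of the data converges in total variation.

Next, replace $B_t$ by $B(\Gamma_t)$, where $\Gamma$ is an independent gamma subordinator with mean $t$ and variance $\epsilon't$. The resulting SBMs are pure-jump and have the same $c_2$ as before. Their other cumulants converge as $\epsilon'\to0$, so they eventually belong to $\mathcal X$. Given $\Gamma$, the returns of $B(\Gamma)$ are independent centered Gaussians whose variances tend to $\delta$ in probability. Thus the law of the data again converges in total variation.

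For any two models in the classes, Le Cam's two-point inequality (Tsybakov, 2009, Chapter 2) gives
$$
\mathcal R(\phi)\ge\tfrac18(\phi^+-\phi^-)^2(1-d_{TV}).
$$
Let $\epsilon'\to0$ and then $\epsilon\to0$. $\Box$

**Proof of Theorem 4.2.** The upper bound follows from Proposition 3.1 and (3.1). We prove the two terms of the lower bound separately.

*The term $T^{-1}$.* Fix $\eta_0\le2^{-k/2-1}$ so small that all the $X^{\eta_0,s}$ satisfy (2.2) strictly. Compare $s=T^{-1/2}$ with $s=0$, without noise. The Kullback–Leibler divergence between the two Poisson jump processes on $[0,T]$ is at most
$$
\eta_0\,\bar\mu(\mathbb R)\,Ts^2\le1/2 .
$$
By Pinsker's inequality, the total variation distance is at most $1/2$. The gap in $c_k$ is $\eta_0k!\,2^{-k/2}T^{-1/2}$, so Lemma A.4 gives the bound $c/T$. Adding the same independent noise to both models cannot increase their distance. The bound therefore holds for any fixed noise law.

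*The second term.* Let $\varrho>0$. Apply Theorem 4.1 with $\alpha=1/2$ and horizon $T/\varrho^2\ge T$. Rescale both the processes and the noises by
$$
f(t)\longmapsto\varrho f(t/\varrho^2).
$$
The Brownian component remains standard, the noise has $L^p$ norm at most $\varrho$, and $c_j$ is multiplied by $\varrho^{j-2}$.

For the rescaled processes, $c_2=1+O(\eta)$ and $c_j=O(\eta)$ for $3\le j\le p$, uniformly in $\varrho\le1$. Hence $\sigma^2\to1$ and $\mathbb E\tau_1^{p/2}\to1$ as $T\to\infty$, and (2.2) holds strictly for $T\ge T_0$. The gap in $c_k$ is
$$
2\,k!\,2^{-k/2}\,\varrho^{k-2}\eta\ \ge\ c\,\varrho^{k-2}(T/\varrho^2)^{-1/(k+1)}=c\,\varrho^{\frac{k(k-1)}{k+1}}\,T^{-\frac1{k+1}} .
$$
Lemma A.4 completes the proof. $\Box$

**Proof of Theorem 4.3.** Compute $\hat c_2$ and $\hat c_4$, each with its own $K$ from (3.1). Let $\check c_2$ be the projection of $\hat c_2$ onto $[1/2,2]$, and set $\hat\kappa=\hat c_4/(3\check c_2^{\,2})$. Since $c_4$ is bounded on $\mathcal X$,
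$$
|\hat\kappa-\kappa|\le C\big(|\hat c_4-c_4|+|\hat c_2-c_2|\big).
$$
The MSE is therefore at most $C(\psi_2+\psi_4)$, which has the order (1.2). If $\sigma=1$ is known, the estimator $\hat c_4/3$ has MSE at most $C\psi_4$.

For the lower bounds, first take the two pairs of models from the preceding proof with $k=4$. Within each pair, $c_2$ has a common value in $[1,2]$, and this value is unchanged by the approximation in Lemma A.4. The gap in $\kappa$ is thus at least $1/12$ of the gap in $c_4$. This gives the bound $c\psi_4$, and the bound $c/T$ for any fixed noise law. Dividing the processes and the noises by $\sqrt{c_2}$ makes $\sigma=1$, preserves $\kappa$, and does not enlarge the noise. The same bounds therefore hold when $\sigma=1$ is known.

It remains to obtain the term $\varrho^{4/3}T^{-2/3}$ when $\sigma$ is unknown. Fix a small $\lambda_0>0$, and take the second pair from the preceding proof with $k=2$, at the noise level
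$$
\varrho'=\varrho\sqrt{\lambda_0/(1+\lambda_0)}.
$$
Add to both processes an independent compound Poisson process with intensity $\lambda_0\mathcal N(0,1)$. This does not increase the distance, and (2.2) holds strictly if $\lambda_0$ is small and $T\ge T_0$. The two kurtosis parameters are
$$
\kappa^-=\frac{\lambda_0}{(1+\lambda_0)^2},\qquad \kappa^+=\frac{\lambda_0+2\eta\varrho'^2}{(1+\lambda_0+2\eta)^2}\le\frac{\lambda_0}{(1+\lambda_0)(1+\lambda_0+2\eta)} .
$$
Hence $\kappa^--\kappa^+\ge c\eta\ge c\,\varrho^{2/3}T^{-1/3}$, and Lemma A.4 gives the required term. $\Box$
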